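# The Price of Accuracy in Streaming Submodular Maximization: About 1/√ε Queries per Element

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much work must a summarization algorithm spend on each point of a stream? Sieve-Streaming selects $k$ points with a $1/2-\varepsilon$ guarantee for any monotone submodular objective, using $O((\log k)/\varepsilon)$ function evaluations per point. We show that a polynomial dependence on $1/\varepsilon$ is unavoidable and that the right exponent is $1/2$. For small $\varepsilon$ and $k/\log k$ at least a large constant times $1/\varepsilon$, every one-pass algorithm with this guarantee needs $\Omega(1/\sqrt\varepsilon)$ evaluations per point on average. The algorithm may be randomized, may store up to a constant times $\varepsilon^{3/2}n/k^2$ of the $n$ points, and may evaluate any set of stored points. We also give a deterministic algorithm that uses $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ evaluations per point. If the optimal value is known up to a constant factor, it uses $O(1/\sqrt\varepsilon)$, and the lower bound still holds.

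**Keywords:** Submodular functions; Streaming algorithms; Query complexity

## 1. INTRODUCTION

Many summarization tasks ask for $k$ items that maximize a monotone submodular function $f$. The Sieve-Streaming algorithm of Badanidiyuru, Mirzasoleiman, Karbasi and Krause [1] obtains a $1/2-\varepsilon$ approximation in one pass. It keeps one candidate solution, or *sieve*, for each of $O((\log k)/\varepsilon)$ guesses of the optimal value, and it tests every arriving element against every sieve. Its authors measure cost by the number of evaluations of $f$, and they offer $\varepsilon$ as a way to exchange accuracy for speed.

The constant $1/2$ is now known to be optimal [3], and the memory has been reduced [6]. Neither result tells us whether this exchange is necessary. A single sieve reaches $1/2$ with one query per element if it is told the optimal value exactly. With a constant number of passes, $O(1)$ queries per element even give ratio $0.6$ [7]. One might therefore hope that a large buffer, random sampling, or queries on many elements at once would remove the dependence on $\varepsilon$.

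We prove that they cannot. Consider one-pass algorithms that query sets of stored elements, and let $\varepsilon$ be small, $k$ large relative to $1/\varepsilon$, and the stream long relative to the memory. Then ratio $1/2-\varepsilon$ requires $\Omega(n/\sqrt\varepsilon)$ queries, even if the optimal value is given to within one percent (Theorem 4.4). In particular, ratio $1/2$ requires $\Omega(n\sqrt{k/\log k})$ queries. To our knowledge, these are the first superlinear query lower bounds at a ratio that one-pass algorithms can attain.

The exponent is correct. Our algorithm Blend-Streaming replaces most sieves by weighted averages of other sieves, which cost no additional queries. It matches the lower bound up to a factor $\sqrt{\log(1/\varepsilon)}$, and up to a constant when a constant-factor estimate of the optimum is available (Theorem 5.3).

## 2. BACKGROUND AND RELATED WORK

**One-pass algorithms.** Chakrabarti and Kale [2] obtain ratio $1/4$ with two queries per element, and Kuhnle [7] obtains $1/4-\varepsilon$ with one. Kazemi et al. [6] reduce the memory of Sieve-Streaming to $O(k/\varepsilon)$ by dropping guesses that the best solution so far has overtaken. We use this idea, together with the threshold rule of [1]. All earlier update-time bounds that we know of for ratio $1/2-\varepsilon$ grow at least linearly in $1/\varepsilon$.

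**Limits on memory.** Beating $1/2$ requires memory that grows with $n$. Norouzi-Fard et al. [9] proved this for algorithms that query only feasible sets. For unrestricted queries, Huang et al. [5] obtained the threshold $2-\sqrt2$, and Feldman, Norouzi-Fard, Svensson and Zenklusen [3] obtained $1/2$.

The construction of [3] is the closest to ours. We take from it the idea of hiding an optimal element in a block of elements that look identical until the block has passed. The last part of our stream is their coverage instance, with weights chosen in closed form. Recently, Hajiaghayi, Mittal and Monemizadeh [4] determined a different price of accuracy: the number of passes needed to approach $1-1/e$.

**Limits on queries.** Without memory restrictions, constant ratios require $\Omega(n/k)$ queries [7, 8], and Peng and Rubinstein [10] strengthened this to $\tilde\Omega(n)$. Such bounds cannot become superlinear at ratio $1/2$, since $O(n)$ queries suffice offline [7, 8].

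| | Guarantee | Stored elements | Queries per element |
|---|---|---|---|
| Sieve-Streaming [1] | $1/2-\varepsilon$ | $O(k\log(k)/\varepsilon)$ | $O(\log(k)/\varepsilon)$ |
| Sieve-Streaming++ [6] | $1/2-\varepsilon$ | $O(k/\varepsilon)$ | $O(\log(k)/\varepsilon)$ |
| Theorem 5.3 | $1/2-\varepsilon$ | $O(k\sqrt{\log(1/\varepsilon)/\varepsilon})$ | $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ |
| Theorem 5.3, with estimate | $1/2-\varepsilon$ | $O(k/\sqrt\varepsilon)$ | $O(1/\sqrt\varepsilon)$ |
| Theorem 4.4, even with estimate | $1/2-\varepsilon$ | at most $c\varepsilon^{3/2}n/k^2$ | $\Omega(1/\sqrt\varepsilon)$ |

Table 1: One-pass bounds. An estimate gives the optimal value up to a constant factor. The last row assumes $(\ln k)/(ck)\le\varepsilon\le c$ for an absolute constant $c>0$.

## 3. STREAMING WITH FEW QUERIES

Let $V=\{e_1,\dots,e_n\}$, listed in order of arrival. Let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. Write $\triangle_f(e|S)=f(S\cup\{e\})-f(S)$ and $\mathrm{OPT}=\max_{|S|\le k}f(S)$.

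**The model.** As in [1], memory is counted in elements. An algorithm holds at most $M$ elements at a time, including the current one, and it cannot recover a discarded element. It may query $f$ on any set of held elements, feasible or not. It must output at most $k$ held elements. Elements carry no information other than their positions. Other storage and computation are free, and *update time* means the number of queries per element.

**Decaying functions.** Call a set function *decaying* if it is nonnegative, nonincreasing and supermodular. A constant minus a decaying function is monotone submodular. Examples of decaying functions are $\mathbf 1[e\notin S]$ and any nonnegative, nonincreasing convex function of a nonnegatively weighted count.

Nonnegative combinations of decaying functions are decaying. So are products, because in
$$gh(S)-gh(S+e)=\big(g(S)-g(S+e)\big)h(S)+g(S+e)\big(h(S)-h(S+e)\big)$$
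every factor is nonnegative and nonincreasing in $S$.

## 4. THE HARD STREAM

The stream has three parts. A *ramp* makes $q$ nearby guesses of OPT prefer $q$ different colors of elements, where using the wrong color costs about $k/q^2$. A sequence of *tests* then contains rare valuable elements, each detectable only in the presence of one color. Finally, a *tail* decides which guess was right. Until the tail arrives, an algorithm has to search on behalf of every color.

We choose absolute constants in the following order: small $\beta,\eta\in(0,1]$, then $r=\lceil30/\beta\rceil$, then a small $\alpha>0$, then a large $K$. Let $q\ge1$ and $k\ge2$ be integers with $k\ge Kq^2\ln k$, and let $n\ge4qk$. Let $L$ be the largest multiple of $10$ not exceeding $k/200$, and put
$$J=\lceil\alpha k/q\rceil,\qquad n_0=\lfloor n/(4qk)\rfloor,\qquad n_1=\lfloor n/(2J)\rfloor .$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

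### 4.1 A ramp makes the sieves disagree

The ramp consists of blocks $t=1,\dots,L$. Each contains $n_0$ elements of each color $j\in\{1,\dots,q\}$. For a set $Z$ of ramp elements, let $z_t$ count its elements in block $t$, and let $Z_{\le t}$ be its part in the first $t$ blocks. Put $\ell_t=3(2L-t)$ and
$$\xi_t(Z)=\exp\Big(\sum_{s\le t}\frac{1-z_s}{\ell_s}\Big),\qquad g_0(Z)=G-2\sum_{t=1}^L\xi_t(Z)-\ell_{L+1}\xi_L(Z),$$
where $G$ is chosen so that $g_0(\emptyset)=0$. We have $\xi_t\le e^{1/3}$ and $G\le7L$.

Up to a factor $1+O(1/L)$, the marginal gain on offer in block $t$ is $\xi_t$. It rises while nothing is taken, and it stays level if one element is taken per block. Guess $j$ corresponds to starting after block $t_j$, at level $\tau_j$, where
$$t_j=j\lfloor\beta L/(100q)\rfloor,\qquad \tau_j=\xi_{t_j}(\emptyset).$$
Thus
$$1\le\tau_j\le1.01,\qquad|\ln\tau_j-\ln\tau_{j'}|\ge\beta/(1200q)\quad(j\ne j').\tag{1}$$

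Colors matter only in the second half of the ramp. Let $N_j(Z)$ count the elements of color $j$ in blocks $t>L/2$, and let $N=\sum_jN_j$. Let $\varphi(Z)$ be the average of $\ln\xi_t(Z)$ over $0.4L<t\le0.5L$. We penalize colors that do not match this level:
$$P(Z)=-\eta\,\chi\Big(\frac{|Z|}{2k}\Big)\sum_jN_j(Z)\big(\varphi(Z)-\ln\tau_j\big)^2,\qquad g=g_0+P .$$

### 4.2 Needles that only one color can see

Define
$$\chi_j(Z)=\chi\Big(\frac{|Z|}{2k}\Big)\Big(1-\chi\Big(\frac{10N_j}{L}\Big)\Big)\chi\Big(\frac{20(N-N_j)}{L}\Big).$$
If $\chi_j(Z)\ne0$, then $N_j>L/10>N-N_j$. Hence *at most one* $\chi_j(Z)$ is nonzero.

The ramp is followed by $J$ test blocks of $n_1$ elements each. Test block $s$ contains one *needle*, which has a type $j_s\in\{1,\dots,q\}$. Its other elements are *probes*. With the convention that $\binom uv=0$ for all integers $u<v$, let
$$\psi(p)=\binom{r+1-p}{3}\Big/\binom r2,\qquad a(p)=\psi(p)-\psi(p+1)=\binom{r-p}{2}\Big/\binom r2 .$$
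The sequences $\psi(p)$, $a(p)$ and $a(p)-a(p+1)$ are nonnegative, nonincreasing and convex, and they vanish for $p\ge r-1$. Also, $1-2p/r\le a(p)\le1$.

Suppose a set contains $p_s$ probes and $b_s\in\{0,1\}$ needles from block $s$. With $\omega=1-\beta/4$, this block contributes
$$\Phi_s=\omega\Big[\xi_L(Z)\big(\psi(0)-\psi(p_s+b_s)\big)+b_s\,\beta\,\chi_{j_s}(Z)\,a(p_s+1)\Big].\tag{2}$$
Only the last term distinguishes the needle from a probe. It vanishes unless the query uses the right color and contains at most $r$ elements of the block. This prevents testing many elements or many colors at once.

### 4.3 Choosing OPT last: The final instance

Choose a secret $i\in\{1,\dots,q\}$ and write $\tau=\tau_i$. In each ramp block $t>t_i$, declare one element of color $i$ *hidden*. For a set $S$, let $Z$ now denote its non-hidden ramp elements.

Let $\theta_t(Z)$ be the increase in $g$ when one more element of block $t$ and color $i$ is added to $Z_{\le t}$. This is well defined because $g$ depends only on counts. Set
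$$F(S)=g(Z)+\sum_{t:\ \text{the hidden element of block }t\text{ is in }S}\theta_t(Z)+\sum_{s=1}^J\Phi_s .$$
Let $O$ consist of the hidden ramp elements and the needles of type $i$. Define
$$H(S)=F(S\cup O),\qquad\Theta(S)=H(S)-F(S),\qquad\rho=k-|O|.$$
For small $\alpha$ we have $|O|\le2L$, so $\rho\ge k/2$.

The tail, following [3], has blocks labeled $m=\rho,\rho-1,\dots,1$ in order of arrival. Each has $n_0$ elements, one of which, $o_m$, is hidden. If $S$ contains $u_m$ other elements of block $m$, put
$$R(S)=\sum_{m=1}^{\rho}\frac{\sqrt m-\sqrt{m-1}}{\sqrt\rho}\;\mathbf 1[o_m\notin S]\prod_{m'\ge m}\Big(1-\frac1{m'}\Big)^{u_{m'}/2},$$
where $0^0=1$. The objective is
$$f(S)=F(S)+\big(2\tau k-H(S)\big)\big(1-R(S)\big).\tag{3}$$
Before the tail arrives, $R=1$ and $f=F$. We append elements of no value to reach length $n$. The secret, the types, and the positions of the needles and hidden elements are chosen uniformly and independently.

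**PROPOSITION 4.1.** *The function $f$ is monotone submodular, $f(\emptyset)=0$, and $\mathrm{OPT}=2\tau k$.*

Call the instance *balanced* if every type occurs between $J/(2q)$ and $2J/q$ times.

**PROPOSITION 4.2.** *In a balanced instance, let $S$ have at most $k$ elements, none of which is hidden or a needle of type $i$. Then*
$$f(S)\le\frac{\mathrm{OPT}}2-\frac{\beta J}{32q}.$$

An algorithm that misses the hidden elements must therefore find needles. This is expensive.

**PROPOSITION 4.3.** *Suppose an algorithm holds at most $M\le n_0/(2k)$ elements and makes $Y$ queries in expectation on the random instance. Let $X$ count the needles of type $i$ in its output. There is an event $\mathcal E$ of probability at least $1-kM/n_0$ on which the output has no hidden element, and*
$$\mathbb E[X\mathbf 1_{\mathcal E}]\le\frac Jq\Big(\frac{32rY}{nq}+\frac{4JM}{n}\Big).$$

Taking $q$ proportional to $1/\sqrt\varepsilon$ gives our main result.

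**THEOREM 4.4.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $(\ln k)/(ck)\le\varepsilon\le c$. Consider a randomized one-pass algorithm for streams of length $n$ such that*

- *it holds at most $c\,\varepsilon^{3/2}n/k^2$ elements;*
- *its output $S$ satisfies $\mathbb E f(S)\ge(1/2-\varepsilon)\mathrm{OPT}$ on every monotone submodular instance with $2k\le\mathrm{OPT}\le2.02k$.*

*Then on some such instance it makes at least $cn/\sqrt\varepsilon$ queries in expectation.*

For large $k$, the smallest permitted $\varepsilon$ shows that ratio $1/2$ with memory at most $n/k^{7/2}$ costs $\Omega(\sqrt{k/\log k})$ queries per element.

## 5. THE BLEND-STREAMING ALGORITHM

We now show that the exponent in Theorem 4.4 is optimal. We keep a fine grid of guesses, but arrange for them to share a small collection of sets. Each distinct set costs one query per element.

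### 5.1 Sieves can be averaged

A sieve with target $T$ holds a set $S$ with $|S|<k$ and $f(S)<T$. Following [1], it accepts $e$ when
$$\triangle_f(e|S)\ge\vartheta(S,T):=\frac{T-f(S)}{k-|S|}.\tag{4}$$
A *blend* for $T$ is a probability distribution $\mu$ on finitely many such sets. It is stored explicitly, so no randomness is involved. We say that it has *error at most $\zeta$ at time $t$* if every $A\subseteq\{e_1,\dots,e_t\}$ with $|A|\le k$ satisfies
$$\Gamma_A(\mu,T):=\mathbb E_{S\sim\mu}\big[f(A\cup S)-f(S)+(k-|A|)\,\vartheta(S,T)\big]\le e^{\zeta}T.\tag{5}$$

**PROPOSITION 5.1.** *Suppose a blend has error at most $\zeta$ at time $t-1$, and each of its sets processes $e_t$ by rule (4). If all resulting sets have value below $T$, they form a blend with error at most $\zeta$ at time $t$.*

### 5.2 Two blends can replace those between them

Define the *fullness* of a blend by $h(\mu)=\ln\mathbb E_{S\sim\mu}[k/(k-|S|)]\ge0$. Given blends $\mu_1,\mu_2$ for targets $T_1<T_2$ and a target $T$ between them, their *interpolation* is $\lambda\mu_1+(1-\lambda)\mu_2$, where $\lambda\in(0,1)$ solves
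$$\lambda e^{h(\mu_1)}(T-T_1)=(1-\lambda)e^{h(\mu_2)}(T_2-T).\tag{6}$$

**PROPOSITION 5.2.** *Suppose $\mu_1$ and $\mu_2$ have error at most $\zeta$, and all their sets have value below $T$. Then their interpolation is a blend for $T$ with error at most*
$$\zeta+(T_2/T-1)\max\{0,\,h(\mu_1)-h(\mu_2)\}.$$

The added error is a product of two gaps. When both are about $\sqrt\varepsilon$, it is about $\varepsilon$.

### 5.3 Sharing sets: The final algorithm

Put $\delta=\varepsilon/10$, and use the targets $e^{a\delta}$ for $a\in\mathbb Z$. Let $D$ be the largest integer with $\delta8^D\le\sqrt{\delta\ln(1/\delta)}$, and put $\delta_d=\delta8^{D-d}$. The *depth* of $e^{a\delta}$ is the least $d\in\{0,\dots,D\}$ for which $8^{D-d}$ divides $a$. A *$d$-cell* is the interval between two consecutive targets of depth at most $d$. For $d<D$, it contains seven targets of depth $d+1$.

The algorithm stores the best feasible set it has evaluated, of value $B$. Initially this is the empty set. A target $T$ is *active* if $e^\delta B\le T\le B/\delta$. Each active target has a blend, whose fullness we denote by $h(T)$.

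A $d$-cell $[T_1,T_2]$ with active endpoints is *closed* if one of the following holds:

- $h(T_1)-h(T_2)\le2^{-d}\delta/\delta_d$. Its *witnesses* are then $T_1,T_2$.
- There are active targets $T_1'\le T_1$ and $T_2'\ge T_2$ of depth at most $d$ with $h(T_1')\le h(T_2')$. Its witnesses are then $T_1',T_2'$.

> **Algorithm 1** Blend-Streaming
>
> For each arriving element $e$:
>
> 1. Query $f(\{e\})$, and $f(S\cup\{e\})$ for every distinct set $S$ in the blends. Update the best set and $B$.
> 2. Delete the blends of inactive targets. Give each newly active target the blend concentrated on $\emptyset$.
> 3. In every blend, let every set process $e$ by rule (4).
> 4. For $d=0,\dots,D-1$ and every closed $d$-cell, replace the blend of each target of depth $d+1$ in the cell by the interpolation of the witnesses' blends.
>
> Return the best set.

Only step 1 makes queries. The other steps take $\mathrm{poly}(1/\varepsilon)$ operations on real numbers and stored sets.

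**THEOREM 5.3.** *For every $k\ge1$ and $0<\varepsilon\le1/2$, Blend-Streaming is a deterministic one-pass algorithm with the following properties.*

- *Its output has at most $k$ elements and value at least $(1/2-\varepsilon)\mathrm{OPT}$.*
- *It makes $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ queries for each element, all on feasible sets, and holds at most $k$ times that many elements.*

*Given $v$ with $v\le\mathrm{OPT}\le\kappa v$ for a fixed constant $\kappa$, a variant has the same properties with $O(1/\sqrt\varepsilon)$ queries per element.*

## 6. CONCLUSIONS

The exchange of accuracy for speed in Sieve-Streaming is inherent in one-pass submodular maximization, though its rate can be improved quadratically. In the range of Theorem 4.4, the optimal update time is $\Theta(1/\sqrt\varepsilon)$ when OPT is known up to a fixed factor of at least $1.01$. Without an estimate, a gap of $\sqrt{\log(1/\varepsilon)}$ remains. The constant in our lower bound is very small, so the result describes the asymptotic rate and does not predict running times at practical values of $\varepsilon$.

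## APPENDIX

In the proofs for Section 4, $C$ denotes positive constants that depend only on $\chi$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on $\beta$ and $\eta$, but not on $\alpha,K,q,k$ or $n$. Taking $K$ large makes $k$ as large as needed.

### Proof of Proposition 4.1

**Marginal gains in the ramp.** Fix $t$ and put $E_s=\exp(\sum_{t<u\le s}1/\ell_u)$ for $s\ge t$. Adding an element of block $t$ to $Z_{\le t}$ increases $g_0$ by $\gamma_t\xi_t(Z)$, where
$$\gamma_t=(1-e^{-1/\ell_t})\Big(2\sum_{s=t}^LE_s+\ell_{L+1}E_L\Big).$$
For $s>t$ we have $\ell_sE_{s-1}-\ell_{s+1}E_s=(2+O(1/L))E_s$. Summing shows that the second factor of $\gamma_t$ is $\ell_t+O(1)$. Hence
$$\theta_t=\gamma_t\xi_t+P_t,\qquad\gamma_t=1+O(1/L),\tag{7}$$
where $P_t(Z)$ is the corresponding increase of $P$ at $Z_{\le t}$.

**The perturbations are small.** We claim that, for small $\beta$ and $\eta$, the following functions are decaying:
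$$\theta_t,\qquad2\xi_t-\theta_t,\qquad L\xi_L-P,\qquad\xi_L\pm\beta\chi_j.\tag{8}$$
We must check the signs of the value and of the first and second differences at each $Z$. The first two functions depend only on blocks up to $t$, so for them we restrict to these blocks. For the other two, take $t=L$.

If $|Z|\ge4k$, then $P$, $P_t$ and $\chi_j$ vanish on $Z$ and its supersets. The signs are then right because $\xi_t$ is decaying.

If $|Z|<4k$, then $\xi_t(Z)\ge1/C$. Its first differences are at most $-1/(CL)$, and its second differences are at least $1/(CL^2)$. On the other hand, $P/(\eta L)$ is a fixed smooth function of the five quantities
$$\frac{|Z|}{2k},\qquad\varphi,\qquad\frac1L\sum_jN_j(\ln\tau_j)^u\quad(u=0,1,2).$$
These are affine in the counts, are bounded by $C$ for $|Z|\le4k+3$, and change by at most $C/L$ per element. So for $0\le d\le3$, the differences of $P$ of order $d$ are at most $C\eta L^{1-d}$ in absolute value. For $0\le d\le2$, those of $P_t$ are therefore at most $C\eta L^{-d}$. By the same argument, those of $\chi_j$ are at most $CL^{-d}$. None of these constants depends on $q$. Since $1/2\le\gamma_t\le3/2$, the claim follows.

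**The tests.** The marginal gain of needle $s$ in $F$ is
$$\begin{aligned}\nu_s&=\omega\big[\xi_La(p_s)+\beta\chi_{j_s}a(p_s+1)\big]\\&=\omega\big[\xi_L\big(a(p_s)-a(p_s+1)\big)+(\xi_L+\beta\chi_{j_s})a(p_s+1)\big].\end{aligned}$$
It is decaying by (8). So is
$$\omega\psi(0)\xi_L-\Phi_s=\omega\big[\xi_L\psi(p_s+2)+(\xi_L-\beta\chi_{j_s})a(p_s+1)\big]+(1-b_s)\nu_s .$$

**The whole function.** The function $\Theta$ is a sum, over $o\in O$, of $\mathbf 1[o\notin S]$ times the corresponding $\theta_t$ or $\nu_s$. Hence it is decaying. Next,
$$\begin{aligned}2\tau k-H={}&(2\tau k-G)+\sum_{t\le t_i}2\xi_t+\sum_{t>t_i}(2\xi_t-\theta_t)+(L\xi_L-P)\\&+\sum_s\big(\omega\psi(0)\xi_L-\Phi_s(S\cup O)\big)+\big(\ell_{L+1}-L-J\omega\psi(0)\big)\xi_L .\end{aligned}$$
Every term is decaying once $\alpha$ is small enough that $J\psi(0)\le L$. The function $R$ is also decaying. By (3),
$$f=2\tau k-\Theta-(2\tau k-H)R,$$
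so $f$ is monotone, submodular and at most $2\tau k$. We have $f(\emptyset)=F(\emptyset)=0$. The set $O\cup\{o_1,\dots,o_\rho\}$ has $k$ elements and $\Theta=R=0$, so it attains $2\tau k$. □

### Proof of Proposition 4.2

Deleting probes beyond the first $r$ in a block does not change $f$, so assume that all $p_s\le r$. Let $\sigma$ be the number of ramp and test elements in $S$, minus $|O|$. Let $w=H(S)-2\tau|O|$.

**Step 1: The tail.** For $m\ge2$, write the product in the $m$-th term of $R$ as $e^{-y_m}$. The set $S$ has at most $\rho-\sigma$ tail elements, so
$$\sum_{m\ge2}y_m=\sum_{m\ge2}\frac{u_m}2(m-1)\ln\frac m{m-1}\le\frac{\rho-\sigma}2 .$$
Now use $\sqrt m-\sqrt{m-1}\ge1/(2\sqrt m)$, the inequality $e^x\ge1+x$, and $\sum_{m=2}^\rho\ln(\rho/m)\ge\rho-2-2\ln\rho$. They give
$$R\ge\frac1{2\rho}\sum_{m=2}^\rho\Big(1+\frac12\ln\frac\rho m-y_m\Big)\ge\frac12+\frac\sigma{4\rho}-O\Big(\frac{\ln k}k\Big).$$
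The factor $2\tau k-H=2\tau\rho-w$ lies in $[0,2\tau k]$. Substituting into (3) yields
$$2\big(f(S)-\tau k\big)\le(F-\Theta-\tau\sigma)+\frac{\sigma w}{2\rho}+O(\ln k).\tag{9}$$

We separate the contribution of the unperturbed ramp by setting
$$\sigma_0=|Z|-(L-t_i),\qquad A_0=g_0-\sum_{t>t_i}\xi_t-\tau\sigma_0,\qquad w_0=g_0+\sum_{t>t_i}\xi_t-2\tau(L-t_i).$$
For each test block, put
$$A_s=\Phi_s-\tau(p_s+b_s)-\mathbf 1[j_s=i]\,(\nu_s-\tau).$$
Since $|Z|\le k$, we have $P_t=0$ for $t\le L/2$ and $P_t=-\eta(\varphi-\ln\tau)^2$ for $t>L/2$. Write $P'=\sum_tP_t\le0$. By (7),
$$\begin{aligned}F-\Theta-\tau\sigma&=A_0+P-P'+\sum_{s=1}^JA_s+O(1),\\ \sigma&=\sigma_0+O(J),\\ w&=w_0+P+P'+O(J).\end{aligned}\tag{10}$$

**Step 2: The ramp.** Let $\bar Z$ have one element in each block $t>t_i$ and no others. Then $\xi_t(\bar Z)=\tau$ for $t\ge t_i$, and $\xi_t(\bar Z)\le\tau$ for $t\le t_i$. Adding its elements in order gives $g_0(\bar Z)=\tau(L-t_i)+O(1)$. Hence $A_0$ and $w_0$ are $O(1)$ at $\bar Z$.

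Put $d_t=\ln\xi_t(Z)-\ln\xi_t(\bar Z)$. Then $-C\le d_t\le1/3$ for all $t$, and $d_t\le0$ for $t\le t_i$. Summation by parts gives
$$|Z_{\le t}|-|\bar Z_{\le t}|=-3\sum_{s\le t}d_s-\ell_{t+1}d_t.\tag{11}$$
Using (11) at $t=L$, we obtain
$$\begin{aligned}A_0=O(1)&-\sum_{t\le t_i}\big[2\xi_t(\bar Z)(e^{d_t}-1)-3\tau d_t\big]\\&-3\tau\sum_{t>t_i}(e^{d_t}-1-d_t)-\tau\ell_{L+1}(e^{d_L}-1-d_L).\end{aligned}$$

For a function $\phi$, write $\langle\phi(d)\rangle=\sum_{t=1}^L\phi(d_t)+L\phi(d_L)$. Define
$$Q=\langle|d|\min(|d|,1)\rangle .$$
Each square bracket above is at least $|d_t|$, and $e^d-1-d\ge\frac13|d|\min(|d|,1)$. Hence $A_0\le-Q/2+O(1)$.

We also have $|\sigma_0|\le3\langle|d|\rangle$. Since $|e^{d_t}-1|\le2\min(|d_t|,1)$, we have $|w_0|\le7\langle\min(|d|,1)\rangle+O(1)$. Chebyshev's sum inequality gives $\langle|d|\rangle\langle\min(|d|,1)\rangle\le2LQ$. Using $|\sigma_0|\le k\le2\rho$ and $L\le k/200$, we conclude that
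$$A_0+\frac{\sigma_0w_0}{2\rho}\le-\frac Q2+\frac{42L}kQ+O(1)\le-\frac Q4+O(1).$$

Finally, $\langle d^2\rangle\le CQ$. By Cauchy–Schwarz,
$$|\sigma_0|,\,|w_0|\le C\sqrt{kQ}+O(1),\qquad(\varphi-\ln\tau)^2\le CQ/L.\tag{12}$$

**Step 3: The remaining products.** Since $P,P'\le0$ and $\sigma\ge-2L$,
$$P-P'+\frac{\sigma(P+P')}{2\rho}\le-\frac{|P|}2+\frac32|P'|\le-\frac{|P|}2+\frac Q{16}.$$
The last step uses (12) and small $\eta$. By (10) and (12), the terms of $\sigma w/(2\rho)$ not yet counted total
$$O\big(J\sqrt{Q/k}+J^2/k+1\big)\le Q/16+O(J^2/k+1).$$
Thus (9) becomes
$$2\big(f(S)-\tau k\big)\le U+O(J^2/k+\ln k),\qquad U:=-\frac Q8-\frac{|P|}2+\sum_{s=1}^JA_s.\tag{13}$$

**Step 4: The tests.** Every test block has $A_s\le O(1)$. Suppose now that $|d_L|\le\beta/20$, and put $\lambda=\omega\xi_L(Z)=\omega\tau e^{d_L}$. Then $\beta/6\le\tau-\lambda\le\beta/3$.

If $j_s\ne i$ and $\chi_{j_s}(Z)=0$, then $A_s\le(\lambda-\tau)(p_s+b_s)\le0$. If $j_s=i$ and $\chi_i(Z)=1$, then $b_s=0$ and
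$$\begin{aligned}A_s&\le(\lambda-\tau)p_s+\tau-\lambda a(p_s)-\omega\beta a(p_s+1)\\&\le\Big(\frac\beta3-\frac{3\beta}4+\frac{2\beta}r\Big)+\Big(\frac5r-\frac\beta6\Big)p_s\le-\frac\beta4 .\end{aligned}$$
The instance is balanced, and at most one $\chi_j(Z)$ is nonzero. Therefore, when $|d_L|\le\beta/20$,
$$\sum_{s=1}^JA_s\le O(J/q),\qquad\text{and}\qquad\sum_{s=1}^JA_s\le-\frac{\beta J}{8q}\quad\text{if }\chi_i(Z)=1.\tag{14}$$

**Step 5: Three cases.** There is a constant $c_1>0$, depending only on $\beta$, such that $Q\le c_1k$ implies $|d_L|\le\beta/20$ and $N\ge L/4$. Indeed, $|d_L|$ and $\frac1L\sum_t|d_t|$ are at most $C\sqrt{Q/k}$, and so is $|d_t|$ for some $t\in(0.5L,0.6L]$. Applying (11) at this $t$ and at $L$ gives
$$N\ge|Z|-|Z_{\le t}|\ge0.4L-C\sqrt{kQ}.$$

- *Case 1: $Q>c_1k$.* Then $U\le-c_1k/8+O(J)$.
- *Case 2: $Q\le c_1k$ and $N-N_i\le L/20$.* Then $N_i\ge L/5$, so $\chi_i(Z)=1$. By (14), $U\le-\beta J/(8q)$.
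- *Case 3: $Q\le c_1k$ and $N-N_i>L/20$.* If $|\varphi-\ln\tau|\le\beta/(2400q)$, then by (1) each element counted by $N-N_i$ contributes $\Omega(1/q^2)$ to $|P|$. Otherwise, (12) gives $Q=\Omega(k/q^2)$. Either way, (14) gives $U\le-\Omega(k/q^2)+O(J/q)$.

Since $J\le2\alpha k/q$, a small $\alpha$ ensures $U\le-\beta J/(8q)$ in all three cases. The error term in (13) is $O(\alpha+1/(\alpha K))\cdot J/q$. Choosing $\alpha$ small and then $K$ large makes it at most $\beta J/(16q)$. □

### Proof of Proposition 4.3

We may assume that the algorithm never repeats a query and obeys its memory bound on every sequence of answers. Say that an element *survives* if it is still held when the processing of its block ends. Let $\mathcal E$ be the event that no hidden element survives.

**Hidden elements.** Define the *ideal run* to be the run on the ramp and tests in which no ramp element is hidden. It depends only on the algorithm's coins and on the positions and types of the needles. In particular, it is independent of $i$.

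Until a hidden element survives, a query during ramp block $t$ contains at most one hidden element, that of block $t$. Such a query has $Z=Z_{\le t}$, so by the definition of $\theta_t$ it receives its ideal answer. Condition on the coins, the needles and $i$. The ideal run keeps at most $M$ elements from each block, so it keeps the hidden position with probability at most $M/n_0$. If it keeps none of the hidden positions, the real and ideal runs agree throughout the ramp and tests. This has conditional probability at least $1/2$. Hence the ideal run makes at most $2Y$ queries in expectation.

The same argument applies to the tail. Suppose block $m$ is current and no earlier hidden tail element is held. On a query without $o_m$, the terms of $R$ with index at most $m$ sum to $\sqrt m\,\Pi$, for a factor $\Pi$ common to them. Adding $o_m$, or adding one more ordinary element of the block, changes this sum to $\sqrt{m-1}\,\Pi$. So the answers are those of a run with no hidden tail elements, and that run is independent of their positions. There are at most $k$ hidden elements in all, so $\Pr[\mathcal E]\ge1-kM/n_0$.

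**Needles.** Consider test block $s$ in the ideal run. Condition on everything except the position and type of its needle. This pair is uniform over $n_1q$ possibilities.

Define the *blank run* of the block by omitting the last term of (2) for this block. It does not depend on the pair. Let it make $y$ queries. Say that a query *hits* a pair (position, $j$) if it contains that position, contains at most $r$ elements of the block, and has $\chi_j(Z)\ne0$. Each query hits at most $r$ pairs, and the ideal run follows the blank run until the true pair is hit.

Put $y_0=n_1q/(2r)$ and $y'=\min(y,\lceil y_0\rceil)$. Each of the first $y'$ blank queries is asked in the ideal run with probability at least $1/2$. So the conditional expected number $Y_s$ of ideal queries in this block is at least $y'/2$. The probability of a hit is at most
$$\min\{1,\,y/(2y_0)\}\le y'/y_0\le2Y_s/y_0 .$$
Without a hit, the needle survives only if its position is among the at most $M$ kept by the blank run. Thus it survives with probability at most $2Y_s/y_0+M/n_1$.

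Remove the conditioning and sum over $s$. Using $n_1\ge n/(4J)$, the expected number of needles surviving in the ideal run is at most
$$\frac{4Y}{y_0}+\frac{JM}{n_1}\le J\Big(\frac{32rY}{nq}+\frac{4JM}n\Big).$$
Since $i$ is uniform and independent of this run and of the types, restricting to type $i$ divides the expectation by $q$. On $\mathcal E$, every needle in the real output survives in the ideal run. □

### Proof of Theorem 4.4

Take $q=\lfloor\sqrt{\alpha\beta/(200\varepsilon)}\rfloor$. For small $c$, the hypotheses give $q\ge1$ and $k\ge Kq^2\ln k$. They also give $1\le M\le cn/(q^3k^2)$, so $n\ge4qk$ and
$$kM/n_0\le8c/q^2\le1/2 .$$
By (1) and Proposition 4.1, all our instances satisfy $2k\le\mathrm{OPT}\le2.02k$.

Suppose the algorithm makes fewer than $cn/\sqrt\varepsilon$ queries in expectation on each of them. Then $Y/(nq)\le2c\sqrt{200/(\alpha\beta)}$. By Chernoff's bound, the instance is unbalanced with probability at most $2qe^{-J/(8q)}$.

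A needle has singleton value below $2$, so removing the $X$ needles of type $i$ from the output loses at most $2X$. Propositions 4.2 and 4.3 now give
$$\mathbb Ef(S)\le\frac{\mathbb E\,\mathrm{OPT}}2-\frac{\beta J}{32q}+\frac{2J}q\Big(\frac{32rY}{nq}+\frac{4JM}n\Big)+3k\Big(\frac{8c}{q^2}+2qe^{-J/(8q)}\Big).$$
Recall that $J/q\ge\alpha k/q^2\ge\alpha K\ln k$. For large $K$ and then small $c$, the last two terms total at most $\beta J/(64q)$. Since $\mathrm{OPT}\le3k$,
$$\mathbb Ef(S)\le\Big(\frac12-\frac{\alpha\beta}{192q^2}\Big)\mathbb E\,\mathrm{OPT}<\Big(\frac12-\varepsilon\Big)\mathbb E\,\mathrm{OPT}.$$
This contradicts the guarantee. □

### Proof of Proposition 5.1

Let $S$ become $S'$. By (4), a set that reaches size $k$ reaches value $T$. Hence $|S'|<k$, and (4) also gives $0<\vartheta(S',T)\le\vartheta(S,T)$.

If $e_t\notin A$, neither $f(A\cup S)-f(S)$ nor the threshold increases, so (5) persists.

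If $e_t\in A$, put $A'=A\setminus\{e_t\}$. Whether or not $e_t$ was accepted, $\triangle_f(e_t|S')\le\vartheta(S,T)$. Therefore
$$f(A\cup S')-f(S')\le f(A'\cup S)-f(S)+\vartheta(S,T).$$
Since $k-|A|=k-|A'|-1$, the new value of $\Gamma_A$ is at most the old value of $\Gamma_{A'}$. □

### Proof of Proposition 5.2

The expected threshold of a blend $\mu$ is affine in the target, with slope $e^{h(\mu)}/k$. By (6), moving both targets to $T$ leaves the weighted average threshold unchanged. So the interpolation $\mu$ satisfies
$$\Gamma_A(\mu,T)=\lambda\Gamma_A(\mu_1,T_1)+(1-\lambda)\Gamma_A(\mu_2,T_2)\le e^\zeta\big(\lambda T_1+(1-\lambda)T_2\big).$$
Again by (6),
$$\lambda T_1+(1-\lambda)T_2=T+(1-\lambda)(T_2-T)\big(1-e^{h(\mu_2)-h(\mu_1)}\big).$$
The claim follows from $1-e^{-x}\le x$ and $1+x\le e^x$. □

### Proof of Theorem 5.3

**Approximation.** Note that $\delta\le1/20$ and $\delta_0\le1$. Let $B_t$ and $\mathrm{OPT}_t$ be the values of $B$ and of the optimum after $t$ elements. We show by induction on $t$ that:

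- $\mathrm{OPT}_t\le(1+e^{9\delta})B_t\le3B_t$;
- every active target of depth $d$ has a blend with at most $2^d$ sets and error at most $\zeta_d=3\delta+2\delta\sum_{j<d}2^{-j}<7\delta$.

If $B_t=0$, then all singletons so far have value zero, so $\mathrm{OPT}_t=0$ and no target is active. Assume $B_t>0$.

A newly active target satisfies $T>B_{t-1}/\delta$. At time $t-1$, its blend has
$$\Gamma_A\le\mathrm{OPT}_{t-1}+T\le(1+3\delta)T,$$
so its error is at most $\zeta_0$. Every set produced in step 3 has value at most $B_t$, which is below every active target. Hence Proposition 5.1 applies.

In round $d$ of step 4, the witnesses have depth at most $d$. Their interpolation has at most $2^{d+1}$ sets. By Proposition 5.2, its error is at most
$$\zeta_d+(e^{\delta_d}-1)\,2^{-d}\delta/\delta_d\le\zeta_{d+1}.$$
Witnesses of the second kind add no error. This proves the second assertion.

The smallest active target $T$ is at most $e^{2\delta}B_t$. Applying (5) to an optimal set $A$ gives
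$$\mathrm{OPT}_t\le B_t+e^{7\delta}T\le(1+e^{9\delta})B_t.\tag{15}$$
This completes the induction. The ratio is at least $1/(1+e^{9\delta})\ge1/2-9\delta/4\ge1/2-\varepsilon$.

**Queries.** We count the distinct sets after step 4. Taking $A=\emptyset$ in (5) gives $(T-B)e^{h(T)}\le2T$. So for $0<u\le1$,
$$0\le h(T)\le\ln(4/u)\qquad\text{for all active }T\ge e^uB.\tag{16}$$

Call a $d$-cell *open* if it contains an active target and is not closed. Rounds $d,d+1,\dots$ do not change blends of depth at most $d$, so this status is final from round $d$ on.

Take $u=64^{-d}$. At most two open $d$-cells have an inactive endpoint, and at most $u/\delta_d+1$ others start below $e^uB$. List the remaining ones from left to right as $[T_1^{(p)},T_2^{(p)}]$. Because cells $p$ and $p+1$ are not closed,
$$h(T_1^{(p)})-2^{-d}\delta/\delta_d>h(T_2^{(p)})>h(T_1^{(p+2)}),$$
where the second inequality applies whenever cell $p+2$ exists. By (16), the list has at most $2\ln(4/u)\,2^d\delta_d/\delta$ members. The number of open $d$-cells is therefore
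$$O\big(1+8^{-d}/\delta_0+(d+1)4^{-d}\delta_0/\delta\big).$$

Let $\Lambda=\ln(1/\delta)$, which bounds the logarithmic length of the active range. Targets of depth $0$ use at most $\Lambda/\delta_0+1$ sets. Targets of depth $d+1$ in a closed $d$-cell use only sets already present at smaller depths. Those in an open $d$-cell use at most $7\cdot2^{d+1}$ further sets. Summing over $d$ and using $2^D\le\delta_0/\delta$, the number of distinct sets is
$$O(\Lambda/\delta_0+\delta_0/\delta).\tag{17}$$
By the choice of $D$, this is $O(\sqrt{\ln(1/\delta)/\delta})$. Each set has fewer than $k$ elements and costs one query at the next arrival.

**With an estimate.** Suppose $0<v\le\mathrm{OPT}\le\kappa v$. Call $T$ active when
$$\max\{e^\delta B,\,v/3\}\le T\le e^{2\delta}\kappa v,$$
and let $D$ be the largest integer with $\delta8^D\le\sqrt\delta$. All blends are created before the stream starts, with error $0$. The bounds on their errors and sizes hold as before.

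The smallest active target $T$ exists and is at most $\max\{e^{2\delta}B,\,e^\delta v/3\}$. If $T\le e^{2\delta}B$, then (15) applies. Otherwise, at the end of the stream,
$$\mathrm{OPT}\le B+e^{8\delta}v/3\le B+\mathrm{OPT}/2 .$$
The count (17) now holds with $\Lambda=\ln(4\kappa)$, which gives $O(1/\sqrt\varepsilon)$ queries per element. □
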